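\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\hat{\mathbf{C}}_n}
\newcommand{\Cn}{\mathbf{C}_n}
\newcommand{\CP}{\mathbf{C}_P}
\newcommand{\Ric}{\operatorname{Ric}}

\title{Conformal prediction on Riemannian manifolds\\ at a rate free of dimension and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal sets for a response on a manifold are valid for every distribution, but the known rates for their volume require a smooth density and deteriorate with the dimension $\ell$. We construct a locally valid prediction set whose volume is controlled for every distribution. With $m$ observations per cell, the $\ell$-th root of its volume is at most $1+O(\log m/m)$ times that of any geodesic ball with slightly larger coverage, and similarly for unions of balls. This holds on every complete manifold of nonnegative Ricci curvature and on every Riemannian symmetric space, including the cone of covariance matrices. The constant does not depend on the manifold, on its dimension, or on the size of the ball. We prove that the rate is optimal, logarithm included. For covariance matrices, no method that returns a geodesic ball attains any bounded factor until the sample size is proportional to the order of the matrices. On closed hyperbolic surfaces no method has a uniform bound. The proof turns the Kunze--Stein phenomenon into a sample compression scheme.
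\end{abstract}

\section{Introduction}

A prediction set should contain the future response with a prescribed probability, and it should be small. Conformal prediction \cite{VGS} meets the first demand for every distribution and every sample size. In regression it can do so inside each cell of a partition of the covariate space \cite{LW}. The second demand needs a separate theory, since the whole space is always valid.

Guarantees on size are of two kinds. The first compares the prediction set with the conditional highest-density set, as in \cite{LW,ISS}. Rates of this kind require a smooth density, and their exponents tend to zero as the dimension of the response grows. The minimax theory of \cite{Ohn} shows that this cannot be avoided.

The second kind assumes nothing about the distribution and compares the prediction set with the best member of a simple family. Families of finite Vapnik--Chervonenkis dimension are treated in \cite{SN}. For balls of $\R^\ell$, the core-sets of \cite{BC} approximate the optimal radius within a factor $1+O(1/j)$ from $j$ points, in any dimension. In \cite{GSSV} a polynomial-time conformal method is given which, from order $\ell^2$ observations, competes with the best Euclidean ball within a factor $1+\ell^{-1/2+o(1)}$. Size is measured there by the $\ell$-th root of the volume, and a small slack in coverage is allowed. We adopt both conventions, and ask what can be guaranteed when the response space is curved.

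\section{Small prediction sets on manifolds}

Let the response take values in an $\ell$-dimensional Riemannian manifold $\M$ with distance $\rho$ and volume measure $\nu$, and let the covariate lie in $\R^d$. Cholaquidis, Gamboa and Moreno \cite{CGM} build locally valid sets in this setting from a kernel density estimator. For compact $\M$ and smooth densities they obtain the rate $n^{-1/((\ell+3)(d+2))}$, up to logarithms, for the volume of the symmetric difference with the oracle set. For non-compact $\M$ they obtain asymptotic conditional validity, without a bound on the volume. Their leading example is the cone of $p\times p$ covariance matrices, which is non-compact and has dimension $p(p+1)/2$. Other proposals use balls around a fitted centre \cite{LM,SB} or distance profiles \cite{ZM,QYY}, and their theory concerns coverage and consistency.

We construct a locally valid set $\Ch(x)$ with the following property. Suppose that the cell of $x$ holds $2m$ observations, and let $B$ be any geodesic ball with coverage $1-\alpha+\epsilon$ in that cell. Then, whatever the distribution, with probability $1-\delta$,
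\begin{equation}\label{headline}
\nu\big(\Ch(x)\big)^{1/\ell}\le\Big(1+A\,\frac{\log m}{m}\Big)\,\nu(B)^{1/\ell}\qquad\text{for all }m\ge A,
\end{equation}
where $A$ depends only on $\epsilon$ and $\delta$ (Theorem \ref{thmain} and Remark \ref{rate}). Here $\M$ may be any complete manifold of nonnegative Ricci curvature or any symmetric space. The same set competes with unions of balls, and as a consequence it converges in volume to the oracle set without compactness or smoothness (Theorem \ref{threg}). The rate in \eqref{headline} is optimal over these manifolds, and the logarithm is forced by flat tori (Theorem \ref{thlow}).

The main difficulty is negative curvature. On the cone of covariance matrices a ball of large radius $R$ has volume about $e^{hR}$, for some $h>0$. A relative error in the radius, which is what core-set methods control \cite{BC,AN}, therefore costs a power of the volume. Theorem \ref{thballs} shows that, when $n$ is small compared with $p$, every valid method that returns a ball pays this cost. Counting the possible centres loses a power too, since there are about $e^{hR}$ of them. We use instead that two balls of equal radius overlap in a fraction which decays quickly with the distance between their centres, \emph{uniformly in the radius}. This is a form of the Kunze--Stein phenomenon \cite{KS,Herz,CHH}. It is a statement about the volume measure only, and the key step, Lemma \ref{lemoverlap}, transfers it to arbitrary data. The argument is necessarily global: \eqref{headline} holds on the hyperbolic plane and fails on some of its compact quotients (Proposition \ref{prophyp}).

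\subsection{Local validity and oracle volumes}

Let $\aleph_n=\{(X_i,Y_i):i=1,\dots,n\}$ and $(X_{n+1},Y_{n+1})$ be i.i.d.\ with law $P$, and fix $\alpha\in(0,1)$. Let $\mathcal A=\{A_k\}$ be a finite partition of the covariate space. We write $P_k$ for the law of $Y$ given $X\in A_k$, and $P_x$ for its law given $X=x$. The following notion is due to \cite{LW}.

\begin{definition}
A prediction set $\Cn$ is \textbf{locally valid} if $\Pb(Y_{n+1}\in\Cn(X_{n+1})\mid X_{n+1}\in A_k)\ge1-\alpha$ for every $P$ and every cell of positive probability.
\end{definition}

Balls $B(c,R)$ are closed geodesic balls. For a law $Q$ on $\M$ and an integer $J\ge1$, our benchmark is
\[
\V_J(\beta;Q)=\inf\Big\{\sum_{i=1}^J\nu(B_i):\ B_1,\dots,B_J\text{ are balls and }Q(B_1\cup\dots\cup B_J)\ge\beta\Big\},
\]
with $\inf\emptyset=\infty$. When $P_x$ has a density $p(\cdot|x)$ with respect to $\nu$, the conditional oracle set is $\CP(x)=\{y:p(y|x)\ge t_x\}$, where $t_x$ is chosen so that $P_x(\CP(x))=1-\alpha$. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\omega_\ell$ is the volume of the unit ball of $\R^\ell$.

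\section{Assumptions}

The manifold is connected and will satisfy either H0 or H1. The main theorem needs nothing else. Hypotheses H2 to H4 are used only in Section \ref{secoracle}.

\begin{itemize}
\item[H0] $\M$ is a complete manifold with $\Ric\ge0$, or a closed convex subset, with nonempty interior, of such a manifold.
\item[H1] $\M=\M_0\times\X$ is a Riemannian product, where $\M_0$ is homogeneous with $\Ric\ge0$ (possibly a point) and $\X$ is a symmetric space of non-compact type.
\item[H2] $X$ takes values in $[0,1]^d$ and has a density bounded below there by $b_1>0$.
\item[H3] For every $x$, the density $p(\cdot|x)$ and a level $t_x>0$ as above exist, and $\nu\{y:p(y|x)=t_x\}=0$.
\item[H4] There are $J$, $L$ and $\epsilon_0>0$ with the following property. For every $x$ and $0<\epsilon\le\epsilon_0$ there are $J$ balls, of total volume at most $(1+L\epsilon)^\ell\nu(\CP(x))$, whose union has $P_{x'}$-probability at least $1-\alpha+\epsilon$ whenever $|x'-x|\le\epsilon$.
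\end{itemize}

Hypothesis H0 covers spheres, Grassmannians, Stiefel manifolds with the canonical metric, the half-cylinder of wind data and the simplex. We use it only through the Bishop--Gromov inequality: $\nu(B(y,R))/R^\ell$ is nonincreasing in $R$. Hypothesis H1 covers hyperbolic spaces and the cone of covariance matrices with the affine-invariant metric. Every Riemannian symmetric space satisfies H0 or H1, see \cite[Section 8.3]{Wolf}. No bound on the diameter, the reach or the size of the curvature is imposed.

Hypothesis H3 involves no smoothness. Hypothesis H4 says that $J$ balls are nearly as good as the oracle set, and remain so when $x$ moves slightly. It holds with $J=1$ for von Mises--Fisher regression with a Lipschitz mean direction.

\section{Locally valid sets from a few sample points}

Our sets are described by short lists of observations, as in the compression schemes of \cite{LiW}. A \emph{code of order $j$} is a list $\mathbf a=(a^1,a^2,a^3,a^4)$ of four bags (multisets), each with at most $2j$ points of $\M$. It is \emph{drawn from} a set $T$ if all its points lie in $T$. The geometric content of this work is in the next theorem. All proofs are in the Appendix.

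\begin{theorem}\label{th1}
There is an absolute constant $C_0$ such that the following holds. Assume H0 or H1, and let $j\ge9$. There is a measurable map $\Psi_j$ from codes of order $j$ to subsets of $\M$, depending only on $\M$ and $j$, such that for every ball $B$ and every finite nonempty $T\subset B$, some code $\mathbf a$ drawn from $T$ satisfies
\[
T\subset\Psi_j(\mathbf a)\qquad\text{and}\qquad \nu(\Psi_j(\mathbf a))\le j^{C_0\ell/j}\,\nu(B).
\]
\end{theorem}

Here measurable means that $\{(\mathbf a,y):y\in\Psi_j(\mathbf a)\}$ is a Borel set. The map $\Psi_j$ is explicit, and its values are in general not balls.

Fix $\delta\in(0,1)$ and a cell $A_k$ containing $n_k$ of the covariates. Put $m=\lfloor n_k/2\rfloor$. The first $m$ responses of the cell are used for training, with empirical measure $\hat P_k$, and the next $m$ for calibration. For $J\ge1$ and $j\ge9$ let
\[
\epsilon_{J,j}=\frac{8Jj}{m}+\Bigg(\frac{4J\log\binom{m+2j}{2j}+J+j+\log(3/\delta)}{2m}\Bigg)^{1/2}.
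\]
The procedure combines penalized volume minimization, as in \cite{SN}, with split conformal calibration.

\begin{enumerate}
\item A \emph{candidate of type $(J,j)$} is a set $S=\Psi_j(\mathbf a_1)\cup\dots\cup\Psi_j(\mathbf a_J)$ whose codes are drawn from the training responses. It is \emph{admissible} if $\hat P_k(S)\ge1-\alpha+2\epsilon_{J,j}$.
\item Let $\hat S$ have the least volume among the finitely many admissible candidates of all types, with ties broken in a fixed order. If there is none, let $\hat S=\M$.
\item The score of $y$ is $0$ if $y\in\hat S$. Otherwise it is $1$ plus the distance from $y$ to the training responses. For $x\in A_k$, let $\Ch(x)$ be the set of $y$ whose score is at most the $\lceil(1-\alpha)(m+1)\rceil$-th smallest calibration score. If this rank exceeds $m$, let $\Ch(x)=\M$.
\end{enumerate}

We can now state the main result.

\begin{theorem}\label{thmain}
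Assume H0 or H1. Then $\Ch$ is locally valid. Moreover, let $P$ be arbitrary, condition on the cells to which $X_1,\dots,X_n$ belong, and let $x\in A_k$ with $n_k\ge2$. With probability at least $1-\delta$ we have $P_k(\Ch(x))\ge1-\alpha$ and
\begin{equation}\label{oracleineq}
\nu\big(\Ch(x)\big)\le\inf_{J\ge1,\ j\ge9}\ j^{C_0\ell/j}\;\V_J\big(1-\alpha+3\epsilon_{J,j};P_k\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rate}
Fix $J$ and $0<\epsilon<\alpha$, and put $D=J\epsilon^{-2}\log(eJ/\epsilon)$. Suppose that $m\ge C(D+\epsilon^{-2}\log(1/\delta))$. Since $\log\binom{m+2j}{2j}\le2j\log(e+em/(2j))$, we have $3\epsilon_{J,j}\le\epsilon$ for some $j\ge9$ of order $m/D$. Hence
\[
\nu\big(\Ch(x)\big)^{1/\ell}\le\Big(1+CD\,\frac{\log m}{m}\Big)\,\V_J(1-\alpha+\epsilon;P_k)^{1/\ell},
\]
which is \eqref{headline} when $J=1$. The procedure knows neither $J$ nor $\epsilon$. For the volume itself, rather than its $\ell$-th root, the factor is at most $2$ once we also have $m\ge CD\ell\log(2\ell)$.
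\end{remark}

\section{Convergence to the conditional oracle set}\label{secoracle}

Let $\mathcal A$ be the partition of $[0,1]^d$ into cubes of side $w_n$, where $1/w_n=\lceil(n/\log^2n)^{1/(d+3)}\rceil$. Fix $\lambda>1$ and take $\delta=n^{-\lambda-1}$. These choices do not involve $\M$.

\begin{theorem}\label{threg}
Assume H0 or H1, and also H2 and H3.
\begin{itemize}
\item[(a)] For almost every $x$, $\nu(\Ch(x)\triangle\CP(x))\to0$ almost surely.
\item[(b)] If H4 holds, there is a constant $A$, depending only on $d,b_1,J,L,\epsilon_0$ and $\lambda$, such that
\[
\Pb\Bigg(\sup_{x}\Big(\frac{\nu(\Ch(x))}{\nu(\CP(x))}\Big)^{1/\ell}>1+Aw_n\Bigg)\le An^{-\lambda}.
\]
\end{itemize}
\end{theorem}

Part (a) gives convergence in the loss that \cite{CGM} control for compact manifolds. Part (b) uses a weaker loss and a structural hypothesis, so it does not conflict with the lower bounds of \cite{Ohn}. In return its exponent is free of $\ell$. If $x\mapsto P_x$ is Lipschitz in total variation, the inequality $P_k(\Ch(x))\ge1-\alpha$ also gives conditional coverage at least $1-\alpha-O(w_n)$ at every $x$.

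\section{Lower bounds}

In this section there are no covariates, or equivalently they are independent of the responses. A \emph{valid predictor} is a measurable, possibly randomized, rule $\Cn$ based on $Y_1,\dots,Y_n$ such that $\Pb(Y_{n+1}\in\Cn)\ge1-\alpha$ for i.i.d.\ data from every law $Q$ on $\M$. It need not be conformal.

\begin{theorem}\label{thlow}
Fix $n\ge1$, $\beta\in(0,1)$ and $\gamma>0$. Consider the assertion that for every valid predictor on $\M$ there is a law $Q$ under which
\begin{equation}\label{lower}
\Pb\big(\nu(\Cn)^{1/\ell}\ge\gamma\,\V_1(\beta;Q)^{1/\ell}\big)\ge(1-\alpha)/2 .
\end{equation}
There is $\ell_*=\ell_*(n,\alpha,\beta,\gamma)$ such that the following hold for all $\ell\ge\ell_*$.
\begin{itemize}
\item[(a)] If $\gamma<(n+1)^{1/(2n)}$, the assertion is true on some $\ell$-dimensional flat torus, with $Q$ an isotropic wrapped Gaussian law.
\item[(b)] If $\gamma<(1+1/n)^{1/2}$, the assertion is true on every $\ell$-dimensional manifold.
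\end{itemize}
\end{theorem}

Note that $(n+1)^{1/(2n)}>1+\log(n)/(2n)$. Thus, for a fixed slack in coverage and a fixed $\delta<(1-\alpha)/2$, the best factor that can be guaranteed under H0 or H1 is $1+\Theta(\log n/n)$. By (b), on no single manifold of high dimension can the rate be improved by more than a logarithm.

The next result shows that H1 cannot be replaced by any condition on the local geometry.

\begin{proposition}\label{prophyp}
For every $n$ and $\Gamma\ge1$ there is a closed surface of constant curvature $-1$ with the following property. For every valid predictor there is a law, supported in a ball $B$, under which $\Pb(\nu(\Cn)\ge\Gamma\nu(B))\ge(1-\alpha)/2$.
\end{proposition}

\section{Covariance matrices}

Let $\mathcal P_p$ be the cone of $p\times p$ positive definite matrices, $p\ge2$, with $\rho(c,y)=\|\log(c^{-1/2}yc^{-1/2})\|_F$. It is the product of a line and the irreducible symmetric space $SL_p(\R)/SO_p$, so Theorem \ref{thmain} applies. A score based on the distance to a fitted centre always produces a ball. Such sets can be larger than ours by an arbitrary factor.

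\begin{theorem}\label{thballs}
Let $p\ge41n/(1-\alpha)^2$, and let $\Cn$ be a valid predictor on $\mathcal P_p$ whose values are balls or the whole space. There are balls $B$ of arbitrarily large volume, and laws supported in them, under which
\[
\Pb\big(\nu(\Cn)\ge\nu(B)^{1+(1-\alpha)/(25n)}\big)\ge(1-\alpha)/2 .
\]
\end{theorem}

In Euclidean space, \cite{GSSV} separates balls from general sets for reasons of computational complexity. The separation here is statistical.

The benchmark need not consist of geodesic balls either. Let $\X$ be an irreducible symmetric space of non-compact type with $\Ric=-\kappa^2\dim\X$, and let $\M$ be $\X$ or $\R\times\X$. A \emph{discrepancy} is a continuous function $\Delta:\M\times\M\to\R$, invariant under the identity component of the isometry group, whose sublevel sets $B_\Delta(c,t)=\{y:\Delta(c,y)\le t\}$ are compact.

\begin{theorem}\label{thshape}
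Let $\Delta$ be any discrepancy on $\X$, or a discrepancy on $\R\times\X$ with geodesically convex sublevel sets. Then Theorems \ref{th1} and \ref{thmain} hold with balls replaced by the sets $B_\Delta(c,t)$, provided that the volume of each such set is replaced by that of its closed $1/(j\kappa)$-neighbourhood. The map $\Psi_j$ depends on $\Delta$, but $C_0$ is still absolute.
\end{theorem}

On $\mathcal P_p$ this covers the Thompson metric and Stein's loss $\Delta(c,y)=\operatorname{tr}(c^{-1}y)-\log\det(c^{-1}y)$. The sublevel sets of the latter are the oracle sets of the Wishart laws. Here $1/\kappa\le2\sqrt p$, so the enlargement changes the logarithms of the eigenvalues by at most $2/j$ in root mean square.

\section{Conclusions and future work}

Under H0 or H1, a locally valid set can compete with unions of balls for every distribution, at a rate that depends on neither the dimension nor the curvature. For a fixed slack in coverage the optimal rate is $\log n/n$. On covariance matrices it requires sets that are not balls.

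These results are statistical. The procedure searches over all codes and evaluates integrals over $\M$, and we do not provide an efficient algorithm. We have not tried to optimize $C_0$ or the dependence on the slack $\epsilon$. It also remains open whether Theorem \ref{th1} holds on every homogeneous Riemannian manifold.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{th1}}

The first lemma reduces the theorem to finding a density on $\M^j$ that is large on $T^j$. Its greedy proof is in the spirit of the halving algorithm with asymmetric errors \cite{HLL} and of the container method \cite{BMS,ST}.

For a symmetric probability density $q$ on $\M^j$, let $q_i$ be the function on $\M^i$ obtained by integrating out the last $j-i$ variables, so that $q_0=1$. For $b\in\M^{i-1}$ and $z\in\M$ put
\[
S_q(b,z)=\{y:q_i(b,y)\ge q_i(b,z)\}.
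\]
This set does not depend on the order of the points in $b$.

\begin{lemma}\label{lemgreedy}
Let $T$ be finite and nonempty, and suppose that $q\ge\Lambda^{-j}$ on $T^j$. Then there are $1\le i\le j$, $b\in T^{i-1}$ and $z\in T$ such that $T\subset S_q(b,z)$ and $\nu(S_q(b,z))\le\Lambda$.
\end{lemma}

\begin{proof}
Choose successively $b_i\in T$ minimizing $q_i(b_1,\dots,b_{i-1},\cdot)$ over $T$. Let $i\ge1$ be the first index with $q_i(b_1,\dots,b_i)\ge\Lambda^{-i}$; it exists by hypothesis. Put $b=(b_1,\dots,b_{i-1})$ and $z=b_i$. Then $T\subset S_q(b,z)$ by the choice of $b_i$. Since $\int q_i(b,y)\,d\nu(y)=q_{i-1}(b)\le\Lambda^{1-i}$, Markov's inequality gives $\nu(S_q(b,z))\le\Lambda$.
\end{proof}

Below, the bags $a^1,a^2$ determine a density $q$, and we set $\Psi_j(\mathbf a)=S_q(b,z)$ with $a^3=b$ and $a^4=\{z\}$. The code $(\emptyset,\emptyset,\emptyset,\{z\})$ is sent to $\{z\}$, which settles the case $|T|=1$. Codes of any other form, or for which $q$ is undefined, are sent to $\M$. Measurability follows from the formulas and Fubini's theorem. It remains, for $|T|\ge2$, to choose $a^1,a^2$ from $T$ so that
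\begin{equation}\label{goal}
q\ge j^{-C\ell}\,\nu(B)^{-j}\quad\text{on }T^j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1} under H0]
Let $D=\rho(a_1,a_2)$ be the diameter of $T$, with $a_1,a_2\in T$, and take $a^1=\{a_1,a_2\}$ and $a^2=\{a_1\}$. Write $u_{c,r}$ for the uniform density on $B(c,r)$. With $s=D/j$ and $N=j^2+1$, define
\[
q=\frac12\,u_{a_1,D}^{\otimes j}+\frac1{2N}\sum_{h=1}^N\int u_{c,hs}^{\otimes j}\;u_{a_1,hs}(c)\,d\nu(c).
\]
Let $B=B(c^*,R)$, so that $R\ge D/2$. If $R\ge jD$, then $T\subset B(a_1,D)\subset B(c^*,(1+1/j)R)$. By Bishop--Gromov, the first term gives $q\ge\frac12e^{-\ell}\nu(B)^{-j}$ on $T^j$.

If $R<jD$, take $h=\lceil R/s\rceil+1\le N$, so that $R+s\le hs\le R+2s$. For $c\in B(c^*,s)$,
\[
T\subset B(c,hs)\subset B(c^*,(1+6/j)R)\qquad\text{and}\qquad c\in B(a_1,hs)\subset B(c^*,2Ns).
\]
By Bishop--Gromov, $u_{c,hs}^{\otimes j}\ge e^{-6\ell}\nu(B)^{-j}$ on $T^j$ for these $c$, and $u_{a_1,hs}$ gives them mass at least $(2N)^{-\ell}$. Hence $q\ge(2N)^{-\ell-1}e^{-6\ell}\nu(B)^{-j}$ on $T^j$. In both cases \eqref{goal} holds.
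\end{proof}

Under H1, the set of centres compatible with a few data points may have arbitrarily large volume, and averaging over it no longer suffices. The remedy is to give extra weight to the tuples that leave many centres compatible. The overlap integral $I$ below shows that such tuples are rare under $\nu$.

Let a Lie group $G$ act transitively on $\M$ by isometries. Let $E(c)$, $c\in\M$, be compact sets of volume $\mathsf e>0$ with $E(gc)=gE(c)$ for $g\in G$. For a tuple $a$ put
\[
W(a)=\nu\{c:a\subset E(c)\},\qquad \phi(c,c')=\frac{\nu(E(c)\cap E(c'))}{\mathsf e},\qquad I=\int\phi(c,c')^j\,d\nu(c').
\]
Then $W$ is finite, and $I$ is positive, finite and independent of $c$.

\begin{lemma}\label{lemoverlap}
Suppose that $W\ge u>0$ on $T^{2j}$, and let $a$ minimize $W$ over $T^j$. Then
\[
q(b)=\frac{W(a,b)\,W(b)}{W(a)\,\mathsf e^j\,I},\qquad b\in\M^j,
\]
is a symmetric probability density, and $q\ge u/(\mathsf e^jI)$ on $T^j$.
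\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
\int W(a,b)W(b)\,d\nu^j(b)=\iint\mathbf 1_{\{a\subset E(c)\}}\,\nu(E(c)\cap E(c'))^j\,d\nu(c')\,d\nu(c)=W(a)\,\mathsf e^jI.
\]
For $b\in T^j$ we have $W(b)\ge W(a)$ and $W(a,b)\ge u$.
\end{proof}

To bound $I$ we recall some facts on a symmetric space of non-compact type $\X=G/K$, where $G$ is the identity component of the isometry group. Let $\mathfrak p$ be the tangent space at the base point, $\mathfrak a\subset\mathfrak p$ a maximal abelian subspace, $r=\dim\mathfrak a$, and $\mathfrak a^+$ a closed Weyl chamber. Sums and products over $\xi$ run over the positive roots, which have multiplicities $m_\xi$. Put $\theta=\frac12\sum m_\xi\xi$.

\begin{itemize}
\item[(F1)] We have $\sum m_\xi=\dim\X-r$, and $\Ric(H,H)=-\sum m_\xi\xi(H)^2$ for $H\in\mathfrak a$. On $K$-invariant functions, Lebesgue measure on $\mathfrak p$ and the volume of $\X$ reduce to the measures $c_0\prod\xi(H)^{m_\xi}dH$ and $c_0\prod(\sinh\xi(H))^{m_\xi}dH$ on $\mathfrak a^+$, with the same constant $c_0$. See \cite[Ch.~I, \S5]{Hel}.

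\item[(F2)] Let $\mathsf H:G\to\mathfrak a$ be the Iwasawa projection. The spherical functions $\varphi_t(g)=\int_Ke^{(t-1)\theta(\mathsf H(gk))}dk$ are even in $t$. For $t>0$ and $H\in\mathfrak a^+$,
\[
\varphi_t(e^H)=e^{(t-1)\theta(H)}\int_{\bar N}e^{(t-1)\theta(\mathsf H(e^H\bar ne^{-H}))}\,e^{-(t+1)\theta(\mathsf H(\bar n))}\,d\bar n,
\]
where $\bar N$ is the opposite nilpotent group, on which $\theta\circ\mathsf H\ge0$. The Gindikin--Karpelevich formula states that $\int_{\bar N}e^{-(t+1)\theta(\mathsf H(\bar n))}d\bar n=\mathcal B(t)/\mathcal B(1)$, where
\[
\mathcal B(t)=\prod\mathrm B\Big(\frac{m_\xi}2,\ \frac{m_{\xi/2}}4+t\,\frac{\langle\theta,\xi\rangle}{\langle\xi,\xi\rangle}\Big)
\]
and $\mathrm B$ is the Beta function. See \cite[Ch.~IV, \S6]{Hel} and \cite{GK}.

\item[(F3)] Let $\Xi=\varphi_0$, and write $\Xi(gK,g'K)=\Xi(g^{-1}g')$. If $f,f'\in L^2(\X)$ are invariant under the stabilizers of $c$ and $c'$ respectively, then $|\langle f,f'\rangle|\le\Xi(c,c')\|f\|\|f'\|$. This is \cite[Theorem 2]{CHH} for $K$-fixed vectors of the regular representation. On a product, $\Xi$ is the product of the functions $\Xi$ of the factors.
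\end{itemize}

The integrability of powers of $\Xi$ is classical. We need a bound that is uniform over all spaces.

\begin{lemma}\label{lemxi}
Let $\X$ be irreducible, of dimension $k$, with $\Ric=-k\kappa^2$. Then $\int\Xi(c,c')^8\,d\nu(c')\le(C/\kappa)^k\omega_k$.
\end{lemma}

\begin{proof}
By scaling we may take $\kappa=1$. Let $N$ be the $K$-invariant function on $\mathfrak p$ given on $\mathfrak a$ by $N(H)=\sum m_\xi|\xi(H)|$. Thus $N=2\theta$ on $\mathfrak a^+$.

From $\mathrm B(a,x)=\int_0^\infty(1-e^{-z})^{a-1}e^{-xz}dz$ and $1\le(1-e^{-2z})/(1-e^{-z})\le2$ we get $\mathrm B(a,x/2)\le2^{\max(a,1)}\mathrm B(a,x)$. Since $\mathrm B$ decreases in $x$, this gives $\mathcal B(1/2)\le2^k\mathcal B(1)$. The function $t\mapsto\varphi_t(g)$ is convex and even, so by (F2)
\[
\Xi(e^H)\le\varphi_{1/2}(e^H)\le2^ke^{-N(H)/4}.
\]
By (F1) the Jacobian of the exponential map lies between $1$ and $e^N$. Therefore, in exponential coordinates centred at $c$,
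\begin{equation}\label{xidensity}
\Xi^8\,d\nu\le2^{8k}e^{-N(Z)}\,dZ .
\end{equation}

It remains to show that $\int_{\mathfrak p}e^{-N}\le C^k\omega_k$. Put $w(H)=\prod|\xi(H)|^{m_\xi}$, and let $\bar w$ be its mean over the unit sphere of $\mathfrak a$. We have $w\le e^{N/2}$, because $z\le e^{z/2}$. We also have $N(H)\ge\sqrt k\,|H|$, because $\sum m_\xi\xi(H)^2=k|H|^2$. By (F1) and polar coordinates in $\mathfrak a$, there is $c_1>0$ such that
\[
\omega_k=\frac{c_1\bar w}{k}\qquad\text{and}\qquad\int_{\mathfrak p}e^{-N}\le c_1\int_0^\infty e^{-\sqrt kz/2}z^{r-1}dz\le c_1\Big(\frac{2r}{\sqrt k}\Big)^r .
\]
An irreducible root system of rank $r$ has at least $r(r+1)/2$ positive roots, and their lengths differ by a factor of at most $2$. The first fact gives $2r/\sqrt k\le3$. The second, together with the trace identity $\sum m_\xi|\xi|^2=kr$, gives $|\xi|\ge\sqrt r/2$ for every root.

If $g$ is a standard Gaussian vector in $\R^r$, then $\E\log(|g_1|/|g|)\ge\E\log|g_1|-\frac12\log r\ge-\log(2\sqrt r)$. By Jensen's inequality, $\bar w\ge\prod(|\xi|/(2\sqrt r))^{m_\xi}\ge4^{-k}$. Hence $\int_{\mathfrak p}e^{-N}\le k\,3^r4^k\omega_k\le24^k\omega_k$.
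\end{proof}

Now assume H1, and write $\X=\prod_{i\ge1}\M_i$ with irreducible factors. For $i\ge0$ let $\ell_i$, $\rho_i$ and $v_i(R)$ be the dimension, the distance and the volume of a ball of radius $R$ in $\M_i$. For $i\ge1$ define $\kappa_i>0$ by $\Ric=-\ell_i\kappa_i^2$, and put $\kappa_0=0$. If $\M_0$ is a point, then $v_0\equiv1$ and the steps concerning it are void. By Bishop--Gromov, and because $e^{-z}\sinh(z)/z$ decreases,
\begin{equation}\label{BG}
v_i(b)\le(b/a)^{\ell_i}e^{\ell_i\kappa_i(b-a)}v_i(a),\qquad0<a\le b .
\end{equation}
Let $V(t)$ be the volume of a ball of radius $\sqrt t$ in $\M$, with $V(t)=0$ for $t\le0$. The next lemma identifies the scale on which $V$ changes.

\begin{lemma}\label{lemscale}
For each $t>0$ there is $\sigma>0$, depending continuously on $t$, such that for all $x\ge0$
\[
V(t+x)\le e^{2\ell x/\sigma}V(t)\qquad\text{and}\qquad V(t+\sigma-x)\le e^{2\ell-\ell x/\sigma}V(t).
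\]
\end{lemma}

\begin{proof}
Let $F$ and $V_0$ be the analogues of $V$ for $\X$ and $\M_0$, with $dV_0$ the unit mass at $0$ if $\M_0$ is a point. The function $F$ is locally Lipschitz, and
\[
V(t')=\int F(t'-u)\,dV_0(u)=\int_0^\infty F'(t'-u)V_0(u)\,du .
\]
The density $\prod(\sinh\xi(H))^{m_\xi}$ is log-concave on the convex cone $\mathfrak a^+$. Marginals of log-concave functions are log-concave \cite{Pre}, so the volume of a ball of $\X$ is log-concave in the radius. It is also increasing, so $F$ is log-concave. Thus $h=F'/F$ is continuous, positive and nonincreasing on $(0,\infty)$, and $h(0^+)=\infty$. Let $\sigma\in(0,t)$ be the unique solution of $\sigma h(t-\sigma)=\ell$.

Let $t'\ge t$. For $u\le\sigma$ we have $F'(t'-u)\le(\ell/\sigma)F(t'-u)$. For $u>\sigma$, \eqref{BG} gives $dV_0(u)\le\frac{\ell_0}{2\sigma}V_0(u)\,du$. Hence $V'(t')=\int F'(t'-u)\,dV_0(u)\le(2\ell/\sigma)V(t')$ for almost every $t'\ge t$. This proves the first inequality, and with it the second for $x\le\sigma$.

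For $\sigma\le x\le2\sigma$ the second inequality is trivial. Finally, $h\ge\ell/\sigma$ on $(0,t-\sigma]$, so $F(t'-z)\le e^{-\ell z/\sigma}F(t')$ for $t'\le t-\sigma$ and $z\ge0$. Integrating against $dV_0$ gives $V(t-\sigma-z)\le e^{-\ell z/\sigma}V(t)$. Take $z=x-2\sigma$.
\end{proof}

Fix $t>0$ and this $\sigma$. We allow the centre to move by a different amount in each factor:
\[
s_i=\frac1j\min\Big\{\sqrt{\frac{\sigma\ell_i}{\ell}},\ \frac1{\kappa_i}\Big\},\qquad U(c)=\{u:\rho_i(u_i,c_i)\le s_i\text{ for all }i\},\qquad E(c)=\bigcup_{u\in U(c)}B(u,\sqrt t).
\]
Note that $|s|^2=\sum s_i^2\le\sigma/j^2$. Write $\nu(U)=\prod v_i(s_i)$.

\begin{lemma}\label{lemE}
For these sets, $\mathsf e\le e^{4\ell/j}V(t)$ and $I\le(Cj)^\ell\nu(U)$.
\end{lemma}

\begin{proof}
\emph{Volume.} For $z\in\R$ let $\mathsf e(z)$ be the volume of $\{y:\sum_i(\rho_i(y_i,c_i)-s_i)_+^2\le z\}$, so that $\mathsf e=\mathsf e(t)$. Replace the terms $(\rho_i-s_i)_+^2$ by $\rho_i^2-js_i^2$, one index at a time. With the other coordinates fixed, a nonempty slice in $\M_i$ is a ball of radius $b=\sqrt{z'}+s_i$ for some $z'\ge0$, and it becomes a ball of radius $a=(z'+js_i^2)^{1/2}$. We have $b\le a\sqrt{1+1/j}$ by Cauchy--Schwarz, and $b-a\le s_i$. By \eqref{BG}, $v_i(b)\le e^{2\ell_i/j}v_i(a)$. Therefore
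\begin{equation}\label{thick}
\mathsf e(z)\le e^{2\ell/j}\,V(z+\sigma/j).
\end{equation}
With Lemma \ref{lemscale} this gives the bound on $\mathsf e$.

\emph{A Gaussian bound on $\phi$.} Let $D=\rho(c,c')$ and $y\in E(c)\cap E(c')$. Choose $u\in U(c)$ and $u'\in U(c')$ within distance $\sqrt t$ of $y$. For $i\ge1$ let $\bar u_i$ be the midpoint of $u_i,u_i'$ and $\bar c_i$ that of $c_i,c_i'$. Nonpositive curvature gives $\rho_i(\bar u_i,\bar c_i)\le s_i$ and
\[
\rho_i(y_i,\bar u_i)^2\le\tfrac12\rho_i(y_i,u_i)^2+\tfrac12\rho_i(y_i,u_i')^2-\tfrac14\rho_i(u_i,u_i')^2 .
\]
In $\M_0$ the triangle inequality gives
\[
\tfrac14\rho_0(y_0,u_0)^2\le\tfrac12\rho_0(y_0,u_0)^2+\tfrac12\rho_0(y_0,u_0')^2-\tfrac18\rho_0(u_0,u_0')^2 .
\]
Also $\rho(u,u')^2\ge(D-2|s|)_+^2\ge D^2/2-4|s|^2$. Adding these inequalities,
\[
\tfrac14(\rho_0(y_0,c_0)-s_0)_+^2+\sum_{i\ge1}(\rho_i(y_i,\bar c_i)-s_i)_+^2\le z:=t-\frac{D^2}{16}+\frac{|s|^2}2 .
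\]
By \eqref{BG} in $\M_0$, the set of such $y$ has volume at most $2^{\ell_0}\mathsf e(z)$. We have $z+\sigma/j\le t+\sigma-D^2/16$ and $\mathsf e\ge V(t)$. So \eqref{thick} and Lemma \ref{lemscale} yield
\begin{equation}\label{gauss}
\phi(c,c')\le e^{3\ell}\exp\big(-\ell D^2/(16\sigma)\big).
\end{equation}

\emph{A spherical bound on $\phi$.} For fixed $y_0\in\M_0$, the slice of $E(c)$ in $\X$ is invariant under the stabilizer of $(c_i)_{i\ge1}$, and likewise for $c'$. Apply (F3) to the indicators of the two slices, integrate over $y_0$, and use Cauchy--Schwarz. This gives
\begin{equation}\label{spher}
\phi(c,c')\le\prod_{i\ge1}\Xi_i(c_i,c_i').
\end{equation}

\emph{Integration.} As $\phi\le1$ and $j\ge9$, we have $\phi^j\le\phi\cdot\phi^8$. By \eqref{gauss} and \eqref{spher}, $I\le e^{3\ell}\prod_{i\ge0}I_i$, where $\Xi_0=1$ and
\[
I_i=\int_{\M_i}\Xi_i(c_i,c_i')^8\exp\big(-\ell\rho_i(c_i,c_i')^2/(16\sigma)\big)\,dc_i' .
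\]
Let $i\ge1$. Lemma \ref{lemxi} gives $I_i\le(C/\kappa_i)^{\ell_i}\omega_{\ell_i}$. By \eqref{xidensity} and $\omega_k\ge(2/\sqrt k)^k$, also
\[
I_i\le2^{8\ell_i}(16\pi\sigma/\ell)^{\ell_i/2}\le C^{\ell_i}\omega_{\ell_i}(\sigma\ell_i/\ell)^{\ell_i/2}.
\]
Hence $I_i\le(Cj)^{\ell_i}\omega_{\ell_i}s_i^{\ell_i}\le(Cj)^{\ell_i}v_i(s_i)$. For $i=0$ we have $\ell/\sigma=\ell_0/(js_0)^2$. Summing over annuli of width $js_0$ and using \eqref{BG},
\[
I_0\le\sum_{h\ge1}e^{-\ell_0(h-1)^2/16}\,v_0(hjs_0)\le j^{\ell_0}v_0(s_0)\Big(\sum_{h\ge1}he^{-(h-1)^2/16}\Big)^{\ell_0}\le(Cj)^{\ell_0}v_0(s_0).
\]
Multiplying these bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} under H1]
Let $a^1\in T^{2j}$ have the largest circumradius, and call this radius $\sqrt t$. Then $t>0$ and $V(t)\le\nu(B)$. Define $E(c)$ from this $t$. Every tuple in $T^{2j}$ lies in some ball $B(c^*,\sqrt t)$, and hence in $E(c)$ for all $c\in U(c^*)$. So $W\ge\nu(U)$ on $T^{2j}$. Let $a^2$ minimize $W$ over $T^j$. By Lemmas \ref{lemoverlap} and \ref{lemE}, the resulting density satisfies $q\ge(Cj)^{-\ell}e^{-4\ell}V(t)^{-j}$ on $T^j$, which implies \eqref{goal}.
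\end{proof}

\subsection{Proofs of Theorems \ref{thmain} and \ref{threg}}

\begin{proof}[Proof of Theorem \ref{thmain}]
Given the cells of all the covariates, the responses in $A_k$ are i.i.d.\ with law $P_k$. If $X_{n+1}\in A_k$, then given the training responses, the score of $Y_{n+1}$ and the $m$ calibration scores are exchangeable. This gives local validity.

A candidate of type $(J,j)$ is specified by $4J$ bags of indices from $\{1,\dots,m\}$. There are $\binom{m+2j}{2j}^{4J}$ choices, and each uses at most $8Jj$ indices. Fix one, condition on the responses that it uses, and apply Hoeffding's inequality to the others. Since $\sum_{J,j}e^{-J-j}<1$, a union bound shows that with probability at least $1-\delta/3$,
\[
\hat P_k(S)\le P_k(S)+\epsilon_{J,j}\quad\text{for all $J$, $j$ and all candidates $S$ of type $(J,j)$.}
\]
Put $\eta=(\log(3/\delta)/(2m))^{1/2}$, and note that $\eta+1/m\le\epsilon_{J,j}$. On this event either $\hat S=\M$, in which case $\Ch(x)=\M$, or $P_k(\hat S)\ge1-\alpha+\eta+1/m$. In the second case, by Hoeffding's inequality, at least $(1-\alpha)m+1$ calibration responses lie in $\hat S$, except with probability $\delta/3$. The conformal threshold is then $0$. So with probability at least $1-2\delta/3$ we have $\Ch(x)=\hat S$ and $P_k(\hat S)\ge1-\alpha$.

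Suppose that the right side of \eqref{oracleineq} is finite, and let $\Lambda$ exceed it. Choose $J$, $j$ and balls $B_1,\dots,B_J$ with $j^{C_0\ell/j}\sum\nu(B_i)\le\Lambda$ and $P_k(\bigcup B_i)\ge1-\alpha+3\epsilon_{J,j}$. Except with probability $\delta/3$, we have $\hat P_k(\bigcup B_i)\ge1-\alpha+2\epsilon_{J,j}$. Apply Theorem \ref{th1} to the training responses in each $B_i$; for a ball that contains none, repeat another code. This produces an admissible candidate of volume at most $\Lambda$. Hence, with probability at least $1-\delta$, the coverage bound holds and $\nu(\Ch(x))\le\Lambda$. Let $\Lambda$ decrease to the right side of \eqref{oracleineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threg}]
For large $n$ there are at most $n$ cells. By H2, Chernoff's bound and a union bound, with probability $1-O(n^{-\lambda})$ every cell has $n_k\ge b_1nw_n^d/2$ and satisfies the conclusions of Theorem \ref{thmain}. On this event $m$ is at least of order $w_n^{-3}\log^2n$ in every cell.

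(b) Take $j=\lceil w_n^{-1}\log n\rceil$. Then $j^{C_0/j}=1+O(w_n)$ and $\epsilon_{J,j}=O(w_n)$. For $x\in A_k$, apply H4 with $\epsilon=\max(3\epsilon_{J,j},\sqrt d\,w_n)$, which is at most $\epsilon_0$ for large $n$. Since $P_k$ is a mixture of the laws $P_{x'}$ with $x'\in A_k$, we get $\V_J(1-\alpha+3\epsilon_{J,j};P_k)\le(1+L\epsilon)^\ell\nu(\CP(x))$. Now use \eqref{oracleineq}. No implied constant involves $\M$, and small $n$ are covered by increasing $A$.

(a) By Borel--Cantelli, almost surely the event above holds for all large $n$. Apply Lebesgue's differentiation theorem to the density $p_X$ of $X$ and to the $L^1(\nu)$-valued map $x\mapsto p_X(x)p(\cdot|x)$. It shows that, for almost every $x$, the law $P_k$ of the cell of $x$ tends to $P_x$ in total variation. Fix such an $x$, and let $\eta>0$.

There is an open set $O\supset\CP(x)$ with $\nu(O)\le\nu(\CP(x))+\eta$ and $P_x(O)>1-\alpha$. By Vitali's covering theorem, $O$ contains finitely many disjoint balls, say $J$, whose union has $P_x$-probability greater than $1-\alpha$. Fix $j$ with $j^{C_0\ell/j}\le1+\eta$. Since $\epsilon_{J,j}\to0$ and $\eta$ is arbitrary, Theorem \ref{thmain} gives
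\[
\limsup\nu(\Ch(x))\le\nu(\CP(x))\qquad\text{and}\qquad\liminf P_x(\Ch(x))\ge1-\alpha .
\]
Consequently the nonnegative quantity
\[
\int_{\Ch(x)\triangle\CP(x)}|p(y|x)-t_x|\,d\nu(y)=t_x\big[\nu(\Ch(x))-\nu(\CP(x))\big]-\big[P_x(\Ch(x))-(1-\alpha)\big]
\]
tends to $0$. Thus $\limsup\nu(\Ch(x)\triangle\CP(x))\le\nu\{y:|p(y|x)-t_x|<\zeta\}$ for every $\zeta>0$. The right side is finite for $\zeta<t_x$, and by H3 it tends to $0$ with $\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{thlow}}

Let $Z_1,\dots,Z_{n+1}$ be independent standard Gaussian vectors in $\R^\ell$.

\begin{proof}[Proof of (a)]
We find a torus on which $n+1$ observations with an unknown common centre are almost independent and uniform. Truncated second moments are used in a similar way, for a single vector, in the theory of lattice smoothing \cite{DDRT}.

Choose $\eta\in(0,1)$ with $\gamma^2e^{3\eta}<(n+1)^{1/n}$, and put $v=(2\pi e^{1+2\eta}\gamma^2)^{\ell/2}$. Let $\Lambda\subset\R^\ell$ be a Haar-random lattice of covolume $v$, with $\ell>n$, and let $\M=\R^\ell/\Lambda$. We use the Siegel--Rogers formula \cite{Rog}: for $k<\ell$ and Borel $h\ge0$ on $(\R^\ell)^k$, the expected sum of $h$ over linearly independent $k$-tuples of $\Lambda$ equals $v^{-k}\int h$.

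Let $D$ be the $n\times\ell$ matrix with rows $Z_i-Z_{n+1}$. Its columns are independent $N(0,\Sigma)$, where $\Sigma=\mathrm{Id}+\mathbf 1\mathbf 1^\top$. Let $f$ be the density of $D$ multiplied by the indicator of $\{DD^\top\succeq(1-\eta)\ell\Sigma\}$. By the law of large numbers, $\int f\to1$ as $\ell\to\infty$. The periodization $F$ of $f$ on $\M^n$ satisfies
\[
\int_{\M^n}F^2=\sum_{U\in\Lambda^n}g(U),\qquad g(U)=\int f(x)f(x+U)\,dx .
\]

Group the matrices $U$ according to the primitive sublattice $L=\{z\in\Z^n:z^\top U=0\}$. Let $u$ be the rank of $L$. Choose $M\in GL_n(\Z)$ whose first $u$ rows, forming a matrix $M_L$, are a basis of $L$. Then $U$ belongs to the group of $L$ exactly when the first $u$ rows of $MU$ vanish and the others are linearly independent vectors of $\Lambda$. By the Siegel--Rogers formula and the change of variables $x\mapsto Mx$, the expected contribution of this group is $v^{u-n}\int f_L^2$, where $f_L$ is the image of $f$ under $x\mapsto M_Lx$. For $L=0$ it is $v^{-n}(\int f)^2$.

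Let $u\ge1$ and $\Delta_L=\det(M_L\Sigma M_L^\top)$. The function $f_L$ is bounded by the Gaussian density of $M_LD$, and it vanishes unless $xx^\top\succeq(1-\eta)\ell M_L\Sigma M_L^\top$. Hence $\int f_L^2\le\sup f_L\le((2\pi e^{1-\eta})^u\Delta_L)^{-\ell/2}$, and
\begin{equation}\label{second}
\E\Big[v^n\int F^2-\Big(\int f\Big)^2\Big]\le\sum_{L\ne0}\Big(\frac{(\gamma^2e^{3\eta})^{u}}{\Delta_L}\Big)^{\ell/2}.
\end{equation}

By Cauchy--Binet, $\Delta_L$ is the sum of the squared $u\times u$ minors of the integer matrix $(M_L,-M_L\mathbf 1)$, whose columns add up to zero. Choose a basis among these columns. Each basis column can be exchanged for some column outside the basis, since otherwise its coordinate in the sum of all columns would be $1$. So at least $u+1$ minors are nonzero, and
\[
\Delta_L\ge u+1\ge(n+1)^{u/n}.
\]
Thus every fraction in \eqref{second} is less than $1$. The integer vector of minors determines $L$ and has squared length $\Delta_L$, so the series converges for $\ell>2^{n+1}$. By dominated convergence it tends to $0$ as $\ell\to\infty$.

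For each $\ell$ fix a lattice for which the bracket in \eqref{second} is at most its mean. By Cauchy--Schwarz, $\int|F-v^{-n}\int f|\to0$. Hence $D$ modulo $\Lambda$ is within $o(1)$ of the uniform law on $\M^n$ in total variation. Let $c$ be uniform on $\M$ and $Y_i=c+Z_i$ modulo $\Lambda$. Then $Y_{n+1}$ is uniform and independent of $D$, so $(Y_1,\dots,Y_{n+1})$ is within $o(1)$ of the uniform law on $\M^{n+1}$. Therefore, uniformly over predictors,
\[
\Pb\big(Y_{n+1}\in\Cn,\ \nu(\Cn)<(1-\alpha)v/4\big)\le(1-\alpha)/4+o(1).
\]
Given $c$, the data are i.i.d.\ from a wrapped Gaussian law $Q$, so a valid predictor covers with probability at least $1-\alpha$. For large $\ell$ there is thus a value of $c$ under which $\nu(\Cn)\ge(1-\alpha)v/4$ with probability at least $(1-\alpha)/2$.

Finally, for large $\ell$ the ball of radius $\sqrt{e^\eta\ell}$ around $c$ has $Q$-probability at least $\beta$. As $\omega_\ell\le(2\pi e/\ell)^{\ell/2}$, its volume is at most $(2\pi e^{1+\eta})^{\ell/2}=e^{-\eta\ell/2}\gamma^{-\ell}v$. This gives \eqref{lower}.
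\end{proof}

\begin{proof}[Proof of (b)]
Choose $\eta,\tau>0$ with $\gamma^2e^{3\eta}<\varsigma^2:=1+\tau^2/(1+n\tau^2)$. Let $c\sim N(0,\tau^2\mathrm{Id})$ and $\zeta_i=c+Z_i$. Given $\zeta_1,\dots,\zeta_n$, the vector $\zeta_{n+1}$ is Gaussian with covariance $\varsigma^2\mathrm{Id}$. So a set of Lebesgue measure at most $\omega_\ell(\gamma^2e^{3\eta}\ell)^{\ell/2}$ contains it with conditional probability at most $\Pb(\varsigma^2\chi^2_\ell\le\gamma^2e^{3\eta}\ell)$. Take $\ell$ so large that this is at most $(1-\alpha)/4$ and that $\Pb(\chi^2_\ell\le e^\eta\ell)\ge\beta$.

Fix an interior point $o\in\M$. Let $Y_i=\exp_o(h\zeta_i)$ if $|\zeta_i|\le h^{-1/2}$, and $Y_i=o$ otherwise. As $h\to0$, this map multiplies distances by $h(1+o(1))$ and volumes by $h^\ell(1+o(1))$, uniformly on $\{|\zeta|\le h^{-1/2}\}$. Put $v=h^\ell\omega_\ell(\gamma^2e^{2\eta}\ell)^{\ell/2}$. Then $\Pb(Y_{n+1}\in\Cn,\ \nu(\Cn)<v)\le(1-\alpha)/4+o(1)$. By validity, for small $h$ there is $c$ with $|c|\le h^{-1/2}/2$ under which $\nu(\Cn)\ge v$ with probability at least $(1-\alpha)/2$. For the corresponding law $Q$,
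\[
\V_1(\beta;Q)\le(1+o(1))\,h^\ell\omega_\ell(e^\eta\ell)^{\ell/2}\le\gamma^{-\ell}v .\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition \ref{prophyp} and Theorems \ref{thballs} and \ref{thshape}}

\begin{lemma}\label{lemcount}
Let $s=\lceil4n/(1-\alpha)\rceil$, $K\ge s$ and $N\ge n+4K/(1-\alpha)$. Let $Q_1,\dots,Q_N$ be laws on $\M$. For every valid predictor there is a set $F\subset\{1,\dots,N\}$ of size $s$ such that, under $Q_F=s^{-1}\sum_{i\in F}Q_i$,
\[
\Pb\Big(\sum_{i=1}^NQ_i(\Cn)\ge K\Big)\ge\frac{1-\alpha}2 .
\]
\end{lemma}

\begin{proof}
Draw $F$ uniformly, then $n+1$ independent uniform labels in $F$, and then each response from the law with its label. The last label repeats an earlier one with probability at most $n/s$. If it does not, then given the first $n$ labels and responses it is uniform on at least $N-n$ labels. So the probability that $Y_{n+1}\in\Cn$ and $\sum_iQ_i(\Cn)<K$ is at most $n/s+K/(N-n)\le(1-\alpha)/2$. Validity gives the claim on average over $F$, and hence for some $F$.
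\end{proof}

\begin{proof}[Proof of Proposition \ref{prophyp}]
Take $s$ and $N$ as in Lemma \ref{lemcount}, with $K=2\Gamma s$. For each $i\le N$ take a surface of genus $g$ with one boundary circle for each $s$-subset $F\ni i$. For each $F$ take a sphere with $s$ boundary circles. Glue piece $i$ to piece $F$ whenever $i\in F$. Extend the gluing circles to a pants decomposition, and choose a hyperbolic metric in which they are geodesics of length $\eta$ and the other curves of the decomposition have length $1$.

By the collar theorem \cite[Ch.~4]{Bus}, the gluing geodesics have disjoint collars of half-width $w=\operatorname{arcsinh}(1/\sinh(\eta/2))$ and area at most $4$. Call what remains of a piece its core. As $\eta\to0$ we have $w\to\infty$. The cores converge to truncated cusped surfaces, so their diameters stay below some $D=D(g,N,s)$. Take $\eta$ so small that $w>D$. A ball $B$ of radius $2w+2D$ centred in core $F$ contains every core $i\in F$. It misses every core $i\notin F$, since reaching one requires crossing three collars.

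By Gauss--Bonnet, each core $i$ has area $4\pi g+O(1)$ and the rest of the surface has area $O(1)$, with constants depending only on $N$ and $s$. Let $a$ be the least area of a core $i$. If $g$ was chosen large, then $\nu(B)\le2sa$. Apply Lemma \ref{lemcount} with $Q_i$ uniform on core $i$. The event in that lemma implies $\nu(\Cn)\ge Ka\ge\Gamma\nu(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thballs}]
Apply Lemma \ref{lemcount} with $N=p$, $K=2s$, and $Q_i$ the point mass at $y_i=\exp(te_ie_i^\top)$. This is possible because $s\le5n/(1-\alpha)$. The diagonal matrices form a closed convex flat, in which the $y_i$ are the points $te_i\in\R^p$. Projection onto this flat does not increase distances. So any $k$ of the $y_i$ have circumradius $t\sqrt{1-1/k}$ in $\mathcal P_p$.

Thus $Q_F$ is supported in a ball $B$ of radius $t\sqrt{1-1/s}$. With probability at least $(1-\alpha)/2$, the set $\Cn$ contains $2s$ of the points, and then its radius is at least $t\sqrt{1-1/(2s)}$. The ratio of these radii exceeds $1+1/(5s)$ and does not depend on $t$. By (F1), $R^{-1}\log\nu(B(c,R))$ has a positive limit as $R\to\infty$. Hence, for large $t$, on that event $\nu(\Cn)\ge\nu(B)^{1+1/(5s)}\ge\nu(B)^{1+(1-\alpha)/(25n)}$.
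\end{proof}

\begin{proof}[Proof of Theorem \ref{thshape}]
The proof of Theorem \ref{thmain} uses balls only through Theorem \ref{th1}, so it suffices to extend the latter. Let $T\subset B=B_\Delta(c^*,t^*)$. Put $s=1/(j\kappa)$, and write $S^+$ for the closed $s$-neighbourhood of a set $S$. Let $a^1\in T^{2j}$ maximize $\min_c\max_{y\in a^1}\Delta(c,y)$, and call this value $t$. Then $t\le t^*$. We claim that
\begin{equation}\label{commute}
\bigcup_{\rho(u,c)\le s}B_\Delta(u,t)=B_\Delta(c,t)^+ .
\end{equation}
Let $G$ be the identity component of the isometry group of $\M$, and $K$ the stabilizer of $c$. Lifted to $G$, the two sides of \eqref{commute} are the products of the same two bi-$K$-invariant sets in opposite orders. Convolution of bi-$K$-invariant measures is commutative \cite[Ch.~IV, \S3]{Hel}. Taking supports gives $KgKg'K=Kg'KgK$, which proves the claim.

Let $v(s)$ be the volume of a ball of radius $s$ in $\X$. By Lemma \ref{lemxi}, $\int_\X\Xi^8\le(Cj)^{\dim\X}v(s)$.

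If $\M=\X$, take $E(c)=B_\Delta(c,t)^+$. Then $\mathsf e\le\nu(B^+)$, and $W\ge v(s)$ on $T^{2j}$ by \eqref{commute}. By (F3), $I\le\int\Xi^8\le(Cj)^\ell v(s)$. Lemma \ref{lemoverlap} gives \eqref{goal} with $B^+$ in place of $B$.

If $\M=\R\times\X$, the set $B_\Delta(c,t)^+$ is convex, being a neighbourhood of a convex set in nonpositive curvature. Let $\Pi$ be its projection on $\X$, and let $L(y)$ be the length of its fibre over $y\in\Pi$. The function $L$ is $K$-invariant and concave along geodesics. Let $y$ be uniform on $\Pi$. By (F1) and \cite{Pre}, the function $S(z)=\Pb(L\ge z)$ is log-concave on $[0,\infty)$, so $S(z+z')\le S(z)S(z')$. Integrating over $z,z'\ge0$ gives $\E L^2\le2(\E L)^2$.

Put $s_0=\E L/j>0$, and let $E(c)$ be obtained by extending each fibre by $s_0$ at both ends. Then $\mathsf e\le(1+2/j)\nu(B^+)$, and $W\ge2s_0v(s)$ on $T^{2j}$ by \eqref{commute}. Integrate $\phi$ over the real coordinate $c_0'$ of $c'$ and use Cauchy--Schwarz on $\X$:
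\[
\int_\R\phi(c,c')\,dc_0'\le\frac{\E(L+2s_0)^2}{\E(L+2s_0)}\le2\,\E(L+2s_0)\le3js_0 .
\]
As in \eqref{spher}, $\phi\le\Xi$. Hence $I\le3js_0\int_\X\Xi^8\le(Cj)^\ell\,2s_0v(s)$, and Lemma \ref{lemoverlap} again gives \eqref{goal} with $B^+$ in place of $B$.
\end{proof}

\end{document}
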